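# Repeated counting of wins gives the best deterministic low-memory ranking for changing weighted tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the following way of ranking a weighted tournament with probability constraints: count the wins of every player against every group of players, split the groups according to these counts, and repeat. We show that once the groups stop splitting, the best ordering of the groups gives a 2-approximation for the feedback arc set problem. For every fixed $\epsilon>0$, this leads to a deterministic $(2+\epsilon)$-approximation that makes a constant number of passes over a stream of weight updates and stores $O(n\log^2 n)$ bits.

We then show that the factor 2 is tight when weights have $O(\log n)$ bits and may both rise and fall. A deterministic $p$-pass algorithm with ratio $2-\epsilon$ needs $\Omega(\epsilon^3n^2/(p\log^2n))$ bits. This follows from a general theorem about weighted tournaments and graphs with weights in $[0,1]$. Up to an additive $\epsilon n^2$, repeated counting estimates every relabeling-invariant, $\ell_1$-Lipschitz parameter as well as any deterministic algorithm for which passes times memory is $o(n^2/\log^2n)$. The lower bounds use fractional weights and updates in both directions.

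## 1 Introduction

Suppose that $n$ players meet each other many times, and that their head-to-head records keep changing as new results replace old ones. The organizer wants a ranking that contradicts the records as little as possible, but can keep only a few numbers for each player. The obvious number to keep is the total of wins. The obvious next step is to ask whom the wins were against. We determine how far this idea can be pushed, and show that no other deterministic bookkeeping of comparable size does better.

A *tournament* here is a set of weights $w_{uv}\ge0$ satisfying the probability constraints $w_{uv}+w_{vu}=1$. The problem FAS-TOURNAMENT asks for an ordering of the vertices whose backedges have the least total weight. Coppersmith, Fleischer and Rudra [6] proved that sorting by weighted indegree is a 5-approximation, and that their analysis is tight. Kenyon-Mathieu and Schudy [14] then gave a PTAS, which has access to the entire tournament.

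The indegree rule has remained the benchmark when memory is limited. Chakrabarti, Ghosh, McGregor and Vorotnikova [4] obtained ratio $1+\epsilon$ with one pass, near-linear memory and exponential time. They use a randomized linear $\ell_1$ sketch, which also tolerates weights and updates. Baweja, Jia and Woodruff [3], building on Ailon [2], gave a randomized polynomial-time scheme with more passes. Ghosh and Kuchlous [10] proved that a one-pass $(1+\epsilon)$-approximation needs $\Omega(\min\{n^2,n/\sqrt\epsilon\})$ bits. For deterministic algorithms with near-linear memory and a constant number of passes over a stream of updates, we know of no earlier ratio below 5, and of no lower bound excluding $1+\epsilon$.

We show that the answer for weighted tournaments is 2. The algorithm rests on *colour refinement*, which repeatedly splits classes of vertices according to their degrees into the current classes. (Refining scores by the strength of the opponents is an old idea in ranking; see Kendall [13].) We prove that the final classes and the densities between them determine a 2-approximate ranking (Theorem 1). We turn this into a constant-pass $(2+\epsilon)$-approximation (Theorem 2). Both results also hold for unweighted tournaments.

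The matching lower bound is not specific to ranking. Consider any deterministic algorithm for which passes times memory is $o(n^2/\log^2n)$. We show that, after a relabeling and a small perturbation of the input, its output can be forced to depend only on what approximate colour refinement finds (Theorem 3). Thus one algorithm with $O(n\log n)$ bits matches all of these algorithms on every relabeling-invariant Lipschitz parameter, up to an additive $\epsilon n^2$ (Corollary 1). It follows that beating 2 for FAS-TOURNAMENT, or $1/2$ for weighted MAX-CUT, needs nearly quadratic memory when the number of passes is constant (Corollary 2). For comparison, Ghosh, Kuchlous, Mehra and Mukhopadhyay [11] characterize the problems that are determined *exactly* by the indegrees.

One step of the lower bound extracts linear structure from a streaming algorithm. This idea is due to Ganguly [8] and to Li, Nguyen and Woodruff [15], and was extended to several passes in [1]. Kallaugher and Price [12] showed that such reductions can fail for short or bounded streams. We give a direct argument in which the streams have polynomial length and the weights form a valid tournament at all times.

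Section 2 fixes the notation and the model. Section 3 presents the algorithm, and Section 4 the lower bound. Section 5 lists some open questions.

## 2 Preliminaries

The vertex set is $[n]=\{0,\dots,n-1\}$, and we set $w_{vv}=1/2$. For an injective $\sigma:[n]\to\mathbb R$, the cost of the corresponding ordering is
$$B_\sigma=B_\sigma(w)=\sum_{\sigma(u)>\sigma(v)}w_{uv}.$$
Its minimum is $\mathrm{OPT}$. We view $w$ as a vector with one coordinate for each of the $N=\binom n2$ unordered pairs, so that $|B_\sigma(w)-B_\sigma(w')|\le\|w-w'\|_1$. Lemma 1 of [6] and the triangle inequality give, for permutations $\sigma,\rho$ of $[n]$,
$$\sum_v|\sigma(v)-\rho(v)|\le2B_\sigma+2B_\rho.\tag{1}$$
We assume throughout that $1/\epsilon$ is an integer and is at least 10.

**Streams.** Let $g=2n^2$. All weights start at $1/2$. An update raises some $w_{uv}$ by $1/g$ and lowers $w_{vu}$ by the same amount. A stream is *legal* if the weights always stay in $[0,1]$. An algorithm reads the same stream $p$ times, keeps $S\ge1$ bits between updates, and computes its output from its final memory. The lower bounds allow arbitrary computation.

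Our algorithms only collect, in each pass, sums of the final weights over sets of pairs chosen before that pass. They therefore also work for any polynomial $g$, and for an ordinary list of edges.

A *weighted graph* has $w_{uv}=w_{vu}\in[0,1]$, and its updates change one weight by $\pm1/g$. The definitions and lemmas below apply to weighted graphs unchanged.

**Partitions.** Let $\mathcal P$ be a partition of $[n]$ into classes. The *density* $\theta_{UV}$ is the average of $w_{uv}$ over $u\in U$ and $v\in V$. For $u\in U$, put
$$\mathrm{dev}(u,V)=\sum_{v\in V}w_{uv}-|V|\theta_{UV}.$$
The partition is *equitable* if all deviations vanish, including those with $V=U$. Colour refinement stops exactly when its partition is equitable. More generally, let
$$\mathrm{irr}(\mathcal P)=\sum_U\binom{|U|}2+\sum_{U\ne V}\sum_{u\in U}|\mathrm{dev}(u,V)|,$$
where the second sum is over ordered pairs of classes. We call $\mathcal P$ *$\epsilon$-equitable* if $\mathrm{irr}(\mathcal P)\le\epsilon n^2$.

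The procedure REFINE starts with at most $1/\epsilon$ classes, each of size at most $\lceil\epsilon n\rceil$. In each pass it computes $\sum_{v\in V}w_{uv}$ for every vertex $u$ and class $V$. It stops if the partition is $\epsilon$-equitable. Otherwise it splits each class according to the sets $\{V:\mathrm{dev}(u,V)>0\}$. The next two lemmas are routine and are proved in Appendix A.

**Lemma 1** *REFINE finds an $\epsilon$-equitable partition with $O_\epsilon(1)$ classes, and its densities, using $O(1/\epsilon^2)$ passes and $O_\epsilon(n\log n)$ bits.*

**Lemma 2** *For every $w$ and $\mathcal P$ there is a $w'$ with the same densities, in which $\mathrm{dev}(u,V)=0$ whenever $u\notin V$, such that $\|w-w'\|_1+\sum_U\binom{|U|}2\le\mathrm{irr}(\mathcal P)$.*

We also need two known results.

**Fact 1** ([16], Corollary 2.4) *There is an absolute $c_0>0$ with the following property. If $z$ is uniform in $\{\pm1\}^N$, $P$ is an orthogonal projection of rank $r$, and $y\in\mathbb R^N$, then $\Pr[\|Pz-y\|_2<\sqrt r/2]\le2e^{-c_0r}$.*

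**Fact 2** ([5], Lemma 1) *For every $N\times r$ matrix $Z$ and $\alpha>0$, there is a diagonal matrix $W$ with entries in $[0,1]$ such that at most $r/\alpha$ diagonal entries of $W$ differ from 1, and the orthogonal projection onto the column space of $WZ$ has all diagonal entries at most $\alpha$.*

## 3 The algorithm for FAS-TOURNAMENT

Given a partition, a *best class ordering* lists the classes one after another so as to minimize the weight of backedges between different classes. It depends only on the class sizes and the densities.

**Theorem 1** *If $\mathcal P$ is equitable, then a best class ordering, with a uniformly random order inside each class, has expected cost at most $2\,\mathrm{OPT}$. For an arbitrary $\mathcal P$, a best class ordering with any order inside each class costs at most $2\,\mathrm{OPT}+2\,\mathrm{irr}(\mathcal P)$.*

The randomness can be removed by taking, in each class, the better of a fixed order and its reverse.

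**Theorem 2** *For every fixed $\epsilon>0$, there is a deterministic polynomial-time $(2+\epsilon)$-approximation for FAS-TOURNAMENT that uses $O_\epsilon(1)$ passes and $O_\epsilon(n\log^2n)$ bits.*

The dependence of the time and memory on $1/\epsilon$ is of tower type.

We derive both theorems from three lemmas. The first is the source of the factor 2.

**Lemma 3** *Let $U,V$ be disjoint sets such that every row and every column of $(w_{uv})_{u\in U,v\in V}$ has average $\theta$. Let $\rho$ be an ordering that puts $u$ before $v$ for a fraction $s$ of these pairs. Then the backedges of $\rho$ between $U$ and $V$ have weight at least*
$$\tfrac12|U||V|\big(\theta(1-s)+(1-\theta)s\big).$$

The other two lemmas turn an additive error into a relative one. They follow the plan of Kenyon-Mathieu and Schudy [14], who apply single vertex moves and then isolate dense pieces. We need to do this deterministically in a constant number of passes.

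A *move* takes one vertex past the next $j\ge1$ vertices on one side of it. Its *gain* is the resulting decrease in cost. Let $\gamma_v$ be the largest value of $\text{gain}-2\epsilon j$ over the moves of $v$, or 0 if that is larger. An ordering $\sigma$ is *settled* if $\sum_v\gamma_v\le\epsilon B_\sigma$.

**Lemma 4** *A settled ordering with $B_\sigma\le5\,\mathrm{OPT}$ can be found with $O(1/\epsilon^2)$ passes and $O_\epsilon(n\log^2n)$ bits.*

**Lemma 5** *Let $q=1/\epsilon$ and $Q=q^q$, and let $\sigma$ be settled. With one pass and $O_\epsilon(n\log n)$ bits, one can find at most $qQ$ families of disjoint intervals of $\sigma$ such that:*

1. *every family satisfies $\sum_I|I|^2\le4Q^2B_\sigma$;*
2. *for some family, reordering vertices only inside its intervals can achieve cost at most $\mathrm{OPT}+200\epsilon B_\sigma$.*

**Proof of Theorem 1:** Let $\rho$ be optimal and let $w'$ come from Lemma 2. Choose a uniformly random representative of each class, and order the classes as $\rho$ orders the representatives. The expected backedge weight between $U$ and $V$ is $|U||V|(\theta_{UV}(1-s)+(1-\theta_{UV})s)$, with $s$ as in Lemma 3. By that lemma, this is at most twice what $\rho$ pays between $U$ and $V$ in $w'$.

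Hence a best class ordering pays, between classes, at most twice what $\rho$ pays between classes in $w$, plus $2\|w-w'\|_1$. The pairs inside classes cost at most $\sum_U\binom{|U|}2$. This proves the second claim.

If $\mathcal P$ is equitable, then $w'=w$. Inside a class of size $m$, every vertex has equal indegree and outdegree. So half of the weight across any cut of the class goes in each direction. The middle cut shows that $\rho$ pays at least $\lfloor m^2/4\rfloor/2\ge m(m-1)/8$ inside the class. A random order pays $m(m-1)/4$ in expectation. ∎

**Proof of Theorem 2:** Compute $\sigma$ and the families of Lemmas 4 and 5. Run REFINE with parameter $\epsilon/Q^2$ on all intervals of all families in parallel. Reorder each interval $I$ by a best class ordering, found by exhaustive search over its $O_\epsilon(1)$ classes. By Theorem 1, the cost inside $I$ becomes at most $2\,\mathrm{OPT}(I)+2\epsilon|I|^2/Q^2$, where $\mathrm{OPT}(I)$ is the optimum of the subtournament on $I$. A last pass evaluates the ordering obtained from each family, and we return the cheapest.

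Consider the family in part 2 of Lemma 5. Let $B_{\rm out}$ be the cost of $\sigma$ on pairs that do not lie in a common interval. Then $B_{\rm out}+\sum_I\mathrm{OPT}(I)\le\mathrm{OPT}+200\epsilon B_\sigma$. Our ordering for this family costs at most
$$B_{\rm out}+2\sum_I\mathrm{OPT}(I)+8\epsilon B_\sigma\le2\,\mathrm{OPT}+408\epsilon B_\sigma\le(2+2040\epsilon)\mathrm{OPT}.$$
Rescaling $\epsilon$ completes the proof. ∎

We now prove Lemmas 3–5.

**Proof of Lemma 3:** Divide $[0,1]$ into equal intervals, one for each vertex of $U$, in the order $\rho$. Do the same for $V$. The weights become a function $t:[0,1]^2\to[0,1]$ whose row and column integrals all equal $\theta$. Let $\chi(x,y)$ indicate that the vertex at $x$ precedes the vertex at $y$. There is a nondecreasing $\phi$ such that, almost everywhere, $\chi(x,y)=1$ exactly when $y>\phi(x)$. Put
$$\beta=\iint\big(t(1-\chi)+(1-t)\chi\big),\qquad\bar\beta=\theta(1-s)+(1-\theta)s.$$
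We must show that $\bar\beta\le2\beta$. This follows from the two inequalities
$$\beta\ge\theta(1-\theta)\qquad\text{and}\qquad\bar\beta-\beta\le\theta(1-\theta).$$

For the first, let $y_0=\phi(\theta)$. We have $\chi=1$ on $R_1=[0,\theta]\times[y_0,1]$ and $\chi=0$ on $R_0=[\theta,1]\times[0,y_0]$. Moreover,
$$\iint_{R_1}t-\iint_{R_0}t=\iint_{x\le\theta}t-\iint_{y\le y_0}t=\theta^2-\theta y_0.$$
So these two rectangles contribute $\theta(1-y_0)-(\theta^2-\theta y_0)=\theta(1-\theta)$ to $\beta$.

For the second, let $h(x,y)=y-\phi(x)+1-\chi(x,y)$. This equals $y-\phi(x)$ modulo 1, so it is uniformly distributed on $[0,1]$. Since $0\le t\le1$ and $\iint t=\theta$, we get $\iint th\ge\theta^2/2$. The function $t-\theta$ is orthogonal to every function of $x$ alone and of $y$ alone. Therefore
$$\bar\beta-\beta=2\iint(t-\theta)\chi=-2\iint(t-\theta)h\le\theta-\theta^2.\qquad∎$$

For the next two proofs, rename the vertices so that $\sigma$ is the identity. We describe a move of $v$ by a non-integer target $t_v$. Let $J_v$ be the closed interval between $v$ and $t_v$, and let $d_v\ge1$ be its length. For a set $M$ of moves with distinct vertices and distinct targets, let $\Delta(M)$ be the change in cost when all of them are made. Two moves *interlace* if each of their intervals contains exactly one endpoint of the other. Then
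$$\Delta(M)=\sum_{v\in M}\Delta(\{v\})+\sum_{\{u,v\}\subseteq M}\xi_{uv},\tag{2}$$
where $\xi_{uv}$ depends only on the two moves, $|\xi_{uv}|\le1$, and $\xi_{uv}=0$ unless they interlace. Indeed, moving $v$ changes its order relative to a position $x$ exactly when $x\in J_v$. Thus $\xi_{uv}=\pm(w_{uv}-w_{vu})(\mathbf 1_{t_u\in J_v}-\mathbf 1_{u\in J_v})$.

We also use the following count:
$$\text{at most }6\lambda\text{ moves of length at most }\lambda\text{ interlace a given move.}\tag{3}$$
For $\lambda<1$ there are no such moves. Otherwise, the vertex of such a move is an integer within $\lambda$ of one of two given endpoints, and $2(2\lambda+1)\le6\lambda$.

**Proof of Lemma 4:** Start with the indegree ordering, which costs at most $5\,\mathrm{OPT}$ [6]. In one pass compute $B_\sigma$ and the gains of all moves in which $j$ has the form $\lceil(1+\epsilon)^i\rceil$. This takes $O(n\log n/\epsilon)$ counters. Let $\gamma'_v$ be the largest value of $\text{gain}-\epsilon j$ over these moves of $v$, or 0 if that is larger. Rounding any $j$ down to this form changes the gain by at most $\epsilon j$, so $\gamma_v\le\gamma'_v$. If $\sum_v\gamma'_v\le\epsilon B_\sigma$, we stop.

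Otherwise, for every $v$ with $\gamma'_v>0$ take a move attaining $\gamma'_v$, say past $j_v$ vertices. Choose distinct targets with $d_v\le2j_v$. The total gain $\Gamma$ of these moves satisfies $\Gamma>\epsilon B_\sigma$ and $\Gamma\ge\epsilon\sum_vj_v$. By (3), at most $6\sum_vd_v\le12\Gamma/\epsilon$ pairs interlace.

Colour the moves one by one with $24/\epsilon$ colours. Each move takes the colour that is rarest among the earlier moves interlacing it. Then at most $\Gamma/2$ interlacing pairs share a colour. So for some colour, the total gain minus the number of interlacing pairs is at least $\epsilon\Gamma/48$. By (2), making the moves of this colour multiplies the cost by at most $1-\epsilon^2/48$. This can happen only $O(1/\epsilon^2)$ times. ∎

**Proof of Lemma 5:** We build one family for each $a\in[q]$ and $j\in[Q-1]$. For $i\in\mathbb Z$, let $L_i=q^aQ^i$. The grid of level $i$ consists of the points
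$$\Big(m+\frac j{Q-1}\Big)L_i,\qquad m\in\mathbb Z.$$
It cuts the line into half-open *cells* of length $L_i$. The grids are nested, because $Qj/(Q-1)=j+j/(Q-1)$.

A cell of length $L$ is *heavy* if the backedges with both ends in it have weight at least $(L/Q)^2$. Otherwise it is *light*. A heavy cell has $1<L\le Qn$, so $O(n)$ counters find all heavy cells. The family consists of the vertex sets of the maximal heavy cells. These are disjoint and satisfy $|I|\le2L$, which proves part 1.

For part 2, let $\rho$ be an optimal permutation. Give each $v$ with $\rho(v)\ne v$ the target $t_v=\rho(v)+\frac13\,\mathrm{sign}(\rho(v)-v)$. Making all these moves produces the ordering $\rho$. By (1), their total length $D$ is at most $6B_\sigma$. We will discard all moves except some that stay inside heavy cells.

The *level* of a move is the least $i$ with $L_i>\epsilon d_v$. The move is *bad* if $J_v$ contains a grid point of that level, and *good* otherwise. Choose $a$ and $j$ uniformly at random. Then $L_i$ is uniform among the $q$ smallest powers of $q$ that exceed $\epsilon d_v$. Given $a$, the move is bad with probability at most $d_v/L_i+1/(Q-1)$. Hence it is bad with probability at most
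$$\frac1q\sum_{b=0}^{q-1}\min\{1,q^{1-b}\}+\frac1{Q-1}\le4\epsilon.$$
Fix $a$ and $j$ for which the bad moves have total length at most $4\epsilon D$.

Undo the bad moves one at a time. A returning vertex $v$ passes at most $d_v$ vertices at their original positions and at most $d_v+2$ vertices at their targets. So the cost rises by at most $4d_v$. The set $M$ of good moves therefore satisfies
$$B_\sigma+\Delta(M)\le\mathrm{OPT}+16\epsilon D.\tag{4}$$

For a cell $K$, let $M_K$ be the set of good moves that lie in $K$ and have the same level as $K$. Moves in different cells of one level do not interlace. If a good move $u$ has a lower level than $v$, then $d_u\le\epsilon d_v$. By (2) and (3), every collection of cells satisfies
$$\Big|\Delta\Big(\bigcup_KM_K\Big)-\sum_K\Delta(M_K)\Big|\le6\epsilon D.\tag{5}$$

Next we claim that every light cell $K$ satisfies
$$\Delta(M_K)\ge-\sum_{v\in M_K}(\gamma_v+3\epsilon d_v).\tag{6}$$
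Let $L$ be the length of $K$, and note that $L/Q\le\epsilon d_v$ for all $v\in M_K$. There are two cases.

- If $|M_K|\le L/Q$, the number of interlacing pairs is at most $|M_K|^2\le\epsilon\sum_{v\in M_K}d_v$. Also $\Delta(\{v\})\ge-\gamma_v-2\epsilon d_v$. So (6) follows from (2).
- If $|M_K|>L/Q$, we use that these moves only reorder vertices inside $K$. As $K$ is light, they save at most $(L/Q)^2\le\epsilon\sum_{v\in M_K}d_v$.

Let $M'$ be the union of the sets $M_K$ over the heavy cells. Applying (5) twice, and then (6) and the fact that $\sigma$ is settled, we get
$$\Delta(M')\le\Delta(M)+12\epsilon D+\epsilon B_\sigma+3\epsilon D.$$
By (4), making the moves of $M'$ gives cost at most $\mathrm{OPT}+31\epsilon D+\epsilon B_\sigma\le\mathrm{OPT}+200\epsilon B_\sigma$. These moves only reorder vertices inside maximal heavy cells. ∎

## 4 A lower bound for deterministic algorithms

For a permutation $\pi$ of the vertices, write $w^\pi_{uv}=w_{\pi(u)\pi(v)}$. Given a partition $\mathcal P$, a *shuffle* is a permutation that maps every class to itself. In this section $\epsilon$ is fixed, $n$ is sufficiently large, and $C$ is an absolute constant.

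**Theorem 3** *Let $\mathcal A$ be a deterministic algorithm on legal streams, for tournaments or for weighted graphs, with $pS\le\epsilon^3n^2/\log^2n$. For every partition $\mathcal P$ and table of densities $\theta$, there is an output $\mathrm{out}(\mathcal P,\theta)$ with the following property.*

*Let $w$ be any input for which $\mathcal P$ is $\epsilon$-equitable with densities $\theta$. For each shuffle $\pi$ there is a legal stream of length $O(n^5)$ on which $\mathcal A$ outputs $\mathrm{out}(\mathcal P,\theta)$. Its final weights $\tilde w_\pi$ satisfy, for a uniformly random shuffle,*
$$\mathbb E_\pi\|\tilde w_\pi-w^\pi\|_1\le C\epsilon n^2.$$

**Corollary 1** *Let $f$ be a parameter of tournaments or of weighted graphs that is invariant under relabeling and satisfies $|f(w)-f(w')|\le\|w-w'\|_1$. Suppose that a deterministic algorithm with $pS\le\epsilon^3n^2/\log^2n$ estimates $f$ within additive error $\Lambda$ on all legal streams. Then REFINE, followed by a table lookup, estimates $f$ within $\Lambda+C\epsilon n^2$.*

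**Proof:** Return $\mathrm{out}(\mathcal P,\theta)$ for the partition and densities found by REFINE. For some $\pi$, this value is within $\Lambda$ of $f(\tilde w_\pi)$, which is within $C\epsilon n^2$ of $f(w^\pi)=f(w)$. ∎

The table is a fixed part of the algorithm, and we do not claim that it can be computed efficiently.

**Corollary 2** *Fix $\delta\in(0,1/2)$. A deterministic algorithm that outputs a $(2-\delta)$-approximate ordering for FAS-TOURNAMENT on all legal streams of length $O(n^5)$ has*
$$pS=\Omega(\delta^3n^2/\log^2n).$$
*The same holds for outputting a cut of at least $1/2+\delta$ times the maximum weight in a weighted graph.*

**Proof:** Take $\epsilon$ to be a sufficiently small constant times $\delta$, and suppose that Theorem 3 applies. For $u<v$, let $w_{uv}=1$ if $v-u\le n/2$, and $w_{uv}=0$ otherwise. The natural order costs at most $n^2/8$.

Let $\mathcal P$ consist of the residue classes modulo $1/\epsilon$. The out-neighbours of a vertex form at most two intervals of total size $n/2+O(1)$. So every vertex has $\epsilon n/2+O(1)$ out-neighbours in every class. Hence $\mathcal P$ is $\epsilon$-equitable, and all densities are $1/2+o(1)$.

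The ordering $\mathrm{out}(\mathcal P,\theta)$ does not depend on $\pi$. Its expected cost on $w^\pi$ is therefore at least $n^2/4-\epsilon n^2$. On the other hand, it is $(2-\delta)$-approximate for every $\tilde w_\pi$. Taking expectations gives
$$\tfrac14-\epsilon-C\epsilon\le(2-\delta)\big(\tfrac18+C\epsilon\big),$$
which is false for our choice of $\epsilon$.

For cuts, use the same partition and the complete bipartite graph between the two halves of $[n]$. Again $\mathcal P$ is $\epsilon$-equitable with densities $1/2+o(1)$. The maximum cut has weight $\lfloor n^2/4\rfloor$, while a fixed cut has expected weight at most $n^2/8+O(\epsilon n^2)$ in $w^\pi$. The same comparison gives a contradiction. ∎

Theorem 3 follows from two lemmas. The first says that the input can be steered along subspaces of small codimension without the algorithm noticing.

**Lemma 6** *Let $\mathcal A$ be deterministic, let $b\in[\epsilon,1-\epsilon]^N$ have entries that are multiples of $1/g$, and let $k=2gn$. There are subspaces $F_1,\dots,F_k$ of $\mathbb R^N$ with average codimension $O(pS)$, and a single output, with the following property. Whenever $y_j\in F_j$ and $b+y_j\in[\epsilon,1-\epsilon]^N$ for all $j$, there is a legal stream of length $O(n^5)$ that produces this output and ends within $\ell_\infty$ distance $\epsilon$ of $b+\frac1k\sum_jy_j$.*

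The second lemma says that any such subspace nearly contains a random shuffle of whatever the counts miss. Fix an order of the classes. For a pair with $u$ in an earlier class than $v$, take its coordinate to be $(u,v)$. Call $X\in[-1,1]^N$ *balanced* if it vanishes inside classes and all row and column sums of each block $U\times V$ are zero.

**Lemma 7** *Let $X$ be balanced and let $F\subseteq\mathbb R^N$ be a subspace of codimension $r$. There is a set $H$ of $O(r\log^2n/\epsilon^2)$ coordinates with the following property. For all but a $1/n$ fraction of the shuffles $\pi$, some $y\in F$ is within $\ell_\infty$ distance $\epsilon$ of the vector obtained from $X^\pi$ by zeroing the coordinates in $H$.*

**Proof of Theorem 3:** Let $\bar w$ equal $\theta_{UV}$ between distinct classes $U,V$, and $1/2$ inside classes. Put $\psi(t)=(1-6\epsilon)t+3\epsilon$. Let $b$ be $\psi(\bar w)$, rounded entrywise to multiples of $1/g$. Apply Lemma 6 to $b$ and call its output $\mathrm{out}(\mathcal P,\theta)$. This output and the subspaces $F_j$ depend only on $\mathcal A$, $\mathcal P$ and $\theta$.

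Given $w$, take $w'$ from Lemma 2. Let $X$ equal $(1-6\epsilon)(w'-\bar w)$ between classes, and zero inside classes. Then $X$ is balanced. Apply Lemma 7 to each $F_j$ to obtain $H_j$ and $y_j$. For the exceptional shuffles, take $y_j=0$.

Each entry of $b+y_j$ is within $\epsilon+1/g$ of the corresponding entry of $\psi(\bar w)$ or of $\psi((w')^\pi)$. It therefore lies in $[\epsilon,1-\epsilon]$, and Lemma 6 supplies the stream.

For a non-exceptional shuffle, $b+y_j$ is within $5\epsilon$ of $(w')^\pi$ on every coordinate between classes that is not in $H_j$. By Lemma 2,
$$\mathbb E_\pi\|b+y_j-w^\pi\|_1\le5\epsilon N+|H_j|+\mathrm{irr}(\mathcal P)+N/n.$$
The average of $|H_j|$ is $O(pS\log^2n/\epsilon^2)=O(\epsilon n^2)$. Averaging over $j$, and adding $\epsilon N$ for the error in Lemma 6, proves the theorem. ∎

**Proof of Lemma 6:** Consider streams that begin with a fixed prefix leading to $b$ and continue with $k$ rounds. Round $j$ first adds $z_j/g$ and then subtracts $z'_j/g$, where $z_j,z'_j\in\{\pm1\}^N$. Each half-round updates the coordinates in a fixed order. These streams have length $O(n^5)$.

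The *transcript* lists the memory states after the prefix and after every half-round, in all passes. It has $(2k+1)pS$ bits and determines the output.

All $2^{kN}$ streams with $z'_j=z_j$ for every $j$ are legal. Fix the most frequent transcript among them. Let $Y_j$ be the set of values taken by $z_j$ in those of these streams that have this transcript. Write $|Y_j|=2^{N-s_j}$. Counting gives
$$\sum_js_j\le(2k+1)pS.$$
Any choice of $z_j,z'_j\in Y_j$, equal or not, gives the same transcript. This is because, in each pass, each half-round takes the recorded state before it to the recorded state after it.

Let $\mu_j$ and $\Sigma_j$ be the mean and covariance of the uniform distribution on $Y_j$. Let $F_j$ be spanned by the eigenvectors of $\Sigma_j$ with eigenvalue at least $1/8$. Let $P$ be the projection onto $F_j^\perp$, and let $r_j$ be its rank. If $r_j>0$, Markov's inequality shows that at least half of the $z\in Y_j$ satisfy $\|Pz-P\mu_j\|_2<\sqrt{r_j}/2$. Fact 1 then gives $2^{-s_j-1}\le2e^{-c_0r_j}$. So $r_j=O(s_j+1)$, and the average codimension is $O(pS)$.

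We claim that every $y\in F_j$ with $\|y\|_2\le1/2$ lies in the convex hull of $Y_j-Y_j$. Choose $h\in F_j$ with $\Sigma_jh=y$, so that $\langle h,\Sigma_jh\rangle\le8\|y\|_2^2\le2$. For independent uniform $z,z'\in Y_j$,
$$y=\tfrac12\,\mathbb E\big[\langle z-z',h\rangle(z-z')\big],\qquad\tfrac12\,\mathbb E|\langle z-z',h\rangle|\le\tfrac12\sqrt{2\langle h,\Sigma_jh\rangle}\le1.$$
The claim follows because $Y_j-Y_j$ is symmetric and contains 0.

Since $\|y_j\|_2\le n$, the claim applies to $(g/k)y_j=y_j/(2n)$. Choose the pairs $(z_j,z'_j)\in Y_j^2$ at random, independently over $j$, with $\mathbb E[z_j-z'_j]=(g/k)y_j$. After $t$ rounds, the expected weight vector is $b+\frac1k\sum_{j\le t}y_j$. This is a convex combination of $b$ and the points $b+y_j$, so it lies in $[\epsilon,1-\epsilon]^N$.

By Hoeffding's inequality, a given weight after a given round deviates from its expectation by more than $\epsilon/2$ with probability at most
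$$2e^{-\epsilon^2g^2/(32k)}=2e^{-\epsilon^2n/32}.$$
There are only $kN$ such events, so some outcome avoids all of them. Within a round, a weight moves by at most $2/g$. The resulting stream is therefore legal and ends where required. ∎

**Proof of Lemma 7:** We start with a concentration bound for a uniformly random shuffle. For each vertex $v$, let $c_v$ be a function on the class of $v$ that sums to zero and satisfies $|c_v|\le m_v$, where $m_v$ is a constant. We allow $c_v$ to depend on the values of $\pi$ on earlier classes. Then
$$\Pr\Big[\Big|\sum_vc_v(\pi(v))\Big|>\lambda\Big(\sum_vm_v^2\Big)^{1/2}\Big]\le2e^{-\lambda^2/32}.\tag{7}$$
To see this, reveal $\pi$ class by class, and inside each class in decreasing order of $m_v$. The terms from later classes have conditional mean zero. Two choices of $\pi(v)$ can be coupled by exchanging the value of $\pi(v)$ with that of a later vertex of the same class. This changes the sum over that class by at most $4m_v$. So the martingale difference at $v$ is at most $4m_v$, and Azuma's inequality gives (7).

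Now fix $a\in\mathbb R^N$ and put $\lambda=16\sqrt{\ln n}$. Write
$$\langle a,X^\pi\rangle=\sum_vc_v(\pi(v)),\qquad c_v(v')=\sum_ua_{uv}X_{\pi(u)v'},$$
where $u$ ranges over the classes before that of $v$. Put $m_v=\lambda(\sum_ua_{uv}^2)^{1/2}$.

The column sums of $X$ vanish, so (7) applies to the sum defining each $c_v(v')$. Hence, except with probability $2n^{-6}$, we have $|c_v(v')|\le m_v$ for all $v$ and $v'$. Replace $c_v$ by zero whenever it violates this bound. This decision depends only on earlier classes. The row sums of $X$ vanish, so each $c_v$ sums to zero, and (7) applies again. We conclude that
$$\Pr\big[|\langle a,X^\pi\rangle|>256\,\|a\|_2\ln n\big]\le4n^{-6}.\tag{8}$$

Let the columns of $Z$ be a basis of $F^\perp$. Apply Fact 2 with $\alpha=(\epsilon/(256\ln n))^2$. Let $H$ be the set of coordinates where $W$ differs from 1, and let $P$ be the projection onto the column space of $WZ$. Let $x$ be $X^\pi$ with the coordinates in $H$ zeroed, and put
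$$y=W(x-Px).$$
Then $Z^{\mathsf T}y=(WZ)^{\mathsf T}(x-Px)=0$, so $y\in F$. Also $Wx=x$, so $\|y-x\|_\infty\le\|Px\|_\infty$.

Row $e$ of $P$ has squared norm $P_{ee}\le\alpha$. Thus each entry of $Px$ has the form $\langle a,X^\pi\rangle$ for a fixed $a$ with $\|a\|_2\le\sqrt\alpha$. By (8) and a union bound, $\|Px\|_\infty\le\epsilon$ except with probability $1/n$. ∎

## 5 Conclusions and Open problems

For deterministic algorithms on changing weighted tournaments, the threshold for FAS-TOURNAMENT is 2. Every fixed ratio above 2 can be achieved with a constant number of passes and near-linear memory. Every fixed ratio below 2 requires passes times memory to be nearly quadratic.

The lower bound does not cover algorithms that are promised an unweighted final tournament, nor streams in which each edge appears once and is never changed. It would be interesting to know whether the threshold is still 2 in the first case, and what one deterministic pass can achieve in the second.

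Two other questions are whether $p$ passes correspond to exactly $p$ rounds of refinement, and whether the tower-type dependence on $1/\epsilon$ in Theorem 2 can be removed.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1:** This is the usual energy argument for regularity lemmas; see [7], and [9] for a closely related notion of partition. The first sum in $\mathrm{irr}(\mathcal P)$ is at most $\epsilon n^2/2$ initially, and splitting does not increase it. So whenever REFINE continues, the second sum exceeds $\epsilon n^2/2$.

Let $T$ and $T'$ be the $n\times n$ matrices obtained by averaging $w$ over the blocks before and after a split. For a new class $U'$ and an old class $V$, the entries of $T'-T$ on $U'\times V$ sum to $\sum_{u\in U'}\mathrm{dev}(u,V)$. These deviations are all positive or all nonpositive. Hence the absolute values of the entries of $T'-T$ sum to more than $\epsilon n^2/2$.

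Block averaging is an orthogonal projection. So, in the Frobenius norm, Cauchy–Schwarz gives
$$\|T'\|^2-\|T\|^2=\|T'-T\|^2\ge\epsilon^2n^2/4.$$
Since $\|T\|^2\le n^2$ always, there are at most $4/\epsilon^2$ splits. Each split turns $m$ classes into at most $m2^m$. Each pass uses one counter for every vertex and class. ∎

**Proof of Lemma 2:** Treat each unordered pair of distinct classes $U,V$ separately. Suppose that row $u$ of the block $U\times V$ has deviation $a>0$ and row $u'$ has deviation $-a'<0$. Transfer a total weight of $\min\{a,a'\}$ from row $u$ to row $u'$. Use only columns $v$ with $w_{uv}>w_{u'v}$, and move at most half of the difference in each. This is possible because these half-differences sum to at least $(a+a')/2$.

The transfer keeps all entries in $[0,1]$, preserves the column sums, and makes one more row deviation zero. Its $\ell_1$ size equals the decrease in the total absolute row deviation. Repeat until all row deviations vanish. Then do the same for the columns, which preserves the row sums. The total change in the block is at most
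$$\sum_{u\in U}|\mathrm{dev}(u,V)|+\sum_{v\in V}|\mathrm{dev}(v,U)|.$$
Summing over the blocks proves the lemma. ∎
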